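# Polynomial Chaos Bases for High-Dimensional Gaussian Mixtures: A Fast Construction and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Polynomial chaos with non-Gaussian correlated parameters needs the orthonormal polynomials of the joint density, which is often a Gaussian mixture. With $d$ parameters and order $p$ there are $n=\binom{d+p}{p}$ of them, and existing constructions factor dense matrices of about this size. We study when this cost can be avoided.

Firstly, we fix the order, the number of components, and a bound on the ratio between the component covariances. For arbitrary means and weights, we evaluate a whole orthonormal basis to fixed accuracy in $O(d^3+nd)$ arithmetic operations, instead of $O(n^3)$. One basis function costs $O(d^3)$ operations. The hidden constants are large, but independent of $d$.

Secondly, we show that neither assumption on the mixture can be dropped. When $p$ is part of the input, evaluating the usual Cholesky basis is PSPACE-complete for three centered components, and also for many components with identity covariance. In both cases, no well-conditioned polynomial basis can be evaluated in polynomial time unless NP = PSPACE. For fixed $p$ we give conditional time lower bounds and, in the second case, an unconditional tensor-train rank lower bound. The hard mixtures have very unequal covariances or widely separated means.

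## I. Introduction

Stochastic spectral methods expand an uncertain output in polynomials that are orthonormal for the input distribution [2]. For independent inputs these are products of univariate polynomials, so any one of them is cheap to evaluate. A correlated Gaussian reduces to this case by a linear change of variables.

Process variations in electronic and photonic circuits are often neither independent nor Gaussian. Cui and Zhang [1] model them by a Gaussian mixture. They compute the moments by a functional tensor train and obtain the basis from the Cholesky factor of the moment matrix. This makes each moment cheap, but the matrix has about $d^p/p!$ rows. Their second-order basis for 57 parameters already takes 1657 seconds to generate. Can the basis itself, and not only the moments, be computed without this curse of dimensionality?

**Contributions.** The answer depends on the number of components and on the ratio between their covariances.

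- If both are bounded, we construct an orthonormal basis without forming the moment matrix (Theorem 1). Apart from a $d\times d$ whitening step, the only matrix that we factor has a size independent of $d$. At fixed order and accuracy, each basis function is a sum of boundedly many products of linear and quadratic forms.
- If either is unbounded, the problem is PSPACE-complete when the order is part of the input (Theorem 2). The hardness extends to every well-conditioned basis. It holds even for mixtures whose moments are computable in polynomial time.
- For fixed $p\ge4$, the same mixtures need time $d^{p-1-o(1)}$ per basis function under standard hypotheses (Theorem 3). With identity covariances, tensor-train ranks of order $d^{(p-2)/4}$ can be unavoidable (Theorem 4).

The paper is theoretical. We do not optimize constants or analyze rounding errors.

## II. Preliminary

### A. Basis Functions for a Gaussian Mixture

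Let $\xi\in\mathbb R^d$ have density
$$\rho=\sum_{i=1}^r w_i\,\mathcal N(\mu_i,\Sigma_i),\qquad w_i>0,\quad \sum_i w_i=1,\quad \Sigma_i\succ0 .$$
The *covariance ratio* is the least $\kappa$ such that $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$. Let $\mathcal S_p$ be the space of polynomials of degree at most $p$, with $\|f\|_\rho^2=\mathbb E[f^2(\xi)]$. A basis $\{\Psi_\alpha\}_{|\alpha|\le p}$ is *graded* if its elements with $|\alpha|\le k$ span $\mathcal S_k$ for every $k$.

List the monomials in graded lexicographic order,
$$\mathbf b=(1,\xi_1,\dots,\xi_d,\xi_1^2,\xi_1\xi_2,\dots,\xi_d^p)^T,$$
and factor $\mathbf M=\mathbb E[\mathbf b\mathbf b^T]=\mathbf L\mathbf L^T$. The *Cholesky basis* of [1] is $\Psi^{\rm Ch}=\mathbf L^{-1}\mathbf b$.

All orthonormal bases of $\mathcal S_p$ share the reciprocal Christoffel function
$$K_p(v)=\sum_\alpha\Psi_\alpha(v)^2=\max\{f(v)^2: f\in\mathcal S_p,\ \|f\|_\rho=1\},$$
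which also defines the optimal weights for least squares [7].

We call a basis *$\Theta$-stable* if the eigenvalues of its Gram matrix lie in $[1/\Theta,\Theta]$. Such a basis has $K_p/\Theta\le\sum_\alpha\Psi_\alpha^2\le\Theta K_p$, and hence
$$\frac{K_p(v)}{n\Theta}\le\max_\alpha\Psi_\alpha(v)^2\le\Theta K_p(v).\tag{1}$$

### B. Existing Solutions and Related Ideas

The explicit basis of Soize and Ghanem [3] is not polynomial. Polynomial bases have been built by Cholesky factorization [1], whitening [4], Gram–Schmidt orthogonalization [5] and matrix recurrences [6]. For fixed $p$ and large $d$, these methods use dense matrices of order comparable to $n$. We know of no earlier dimension-free construction or hardness result for the bases of general Gaussian mixtures.

Our construction uses the Fischer decomposition [8]. It also uses the principle that quadratic forms of high rank behave like independent variables, which is known in algebra [9], probability [10] and physics [11].

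Our reductions follow Mayr and Meyer [12] in encoding computations by binomial ideals. Membership in homogeneous ideals is known to be PSPACE-complete [13], as are related problems for succinct matrices [14]. Our rewriting rules are a symmetric version of immediate observation nets [15], analyzed by an argument of Post [16]. The duality between powers of linear forms and multiple zeros is due to Emsalem and Iarrobino [17]. We prove the versions that we need.

### C. Background: The Fischer Product

Define $\langle\xi^\alpha,\xi^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$, with norm $|f|$. Adjoints and norms of operators on polynomials refer to this product. We write $f_k$ for the homogeneous part of $f$ of degree $k$, and $\partial$ for the gradient.

Multiplication by $q(\xi)$ has adjoint $q(\partial)$. The substitution $\Gamma_Qf=f(Q\xi)$ has adjoint $\Gamma_{Q^T}$. Moreover,
$$\langle(v^T\xi)^k,f\rangle=k!\,f_k(v).\tag{2}$$

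The operator $e^{\partial^T\partial/2}$ maps Hermite polynomials to monomials. A change of variables therefore gives
$$\mathbb E_{\mathcal N(\mu_i,\Sigma_i)}[f^2]=\langle e^{D_i}f,\Gamma_{\Sigma_i}e^{D_i}f\rangle,\qquad D_i=\mu_i^T\partial+\tfrac12\partial^T\Sigma_i\partial.\tag{3}$$

On $\mathcal S_p$ we have the dimension-free bounds
$$\|b^T\partial\|\le\sqrt p\,\|b\|_2,\qquad\|\partial^TQ\partial\|\le p\|Q\|_F,\qquad\|\xi^TQ\partial\|\le p\|Q\|_2.\tag{4}$$
To see this, identify a form of degree $k$ with a symmetric tensor, so that its norm is $\sqrt{k!}$ times the Frobenius norm. The first two operators contract indices, and Cauchy–Schwarz applies. The third is a sum of $k$ matrix actions on one index.

## III. Basis Functions Without the Moment Matrix

In this section $C$ denotes computable constants that depend only on $p,r,\kappa$. We change variables so that $\Sigma_1=I$. Then $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$.

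The Hermite basis of one component is a poor starting point, even for small $\kappa$. For example, $\|\xi\|_2^2-d$ has squared norm $2d$ under $\mathcal N(0,I)$ and more than $d^2$ under $\mathcal N(0,2I)$. We show that all such growth comes from at most $2r$ linear and quadratic features.

### A. Features of a Mixture

Let $\{b_j\}$ be an orthonormal basis of the span of the means, and let $P$ be the orthogonal projector onto its complement. Let $\eta\in(0,1)$ be a small number depending only on $p$ and $r$, to be fixed in Appendix B.

Start with $Y_i=P\Sigma_iP$. While $\max_i\|Y_i\|_F>2^r\kappa/\eta$, do the following:

1. Normalize the $Y_i$ of largest Frobenius norm to a matrix $Q$ with $\|Q\|_F=1$, and record it.
2. Replace every $Y_i$ by $Y_i-\operatorname{tr}(Y_iQ)Q$.

There are at most $r$ steps, and each at most doubles $\max_i\|Y_i\|_2$. The recorded matrices $Q_j$ are Frobenius-orthonormal and satisfy $Q_j=PQ_jP$.

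Using the final $Y_i$, put $\Delta_i=P\Sigma_iP-Y_i\in\operatorname{span}\{Q_j\}$. Since $\|\Sigma_i-P\Sigma_iP\|_F\le2\sqrt r\,\kappa$, we have
$$\|Q_j\|_2\le\eta,\qquad\|\Delta_i\|_2\le2^{r+1}\kappa,\qquad\|\Sigma_i-\Delta_i\|_F\le C.\tag{5}$$

The *features* $q_1,\dots,q_m$, with $m\le2r$, are the forms $b_j^T\xi$ and $\xi^TQ_j\xi/\sqrt2$. Set $a_j=q_j(\partial)$. Let $c_i\in\mathbb R^m$ have the corresponding entries $b_j^T\mu_i$ and $\operatorname{tr}(Q_j\Delta_i)/\sqrt2$. Then
$$c_i\cdot a=\mu_i^T\partial+\tfrac12\partial^T\Delta_i\partial.\tag{6}$$

### B. A Dimension-Free Preconditioner

Introduce variables $u_1,\dots,u_m$, and give $u_j$ the degree of $q_j$. On polynomials $\phi(u)$ of degree at most $p$, consider the quadratic form $\sum_iw_i|\phi(\cdot+c_i)|^2$. Its matrix has order at most $\binom{p+2r}{p}$. Cholesky factorization in order of degree writes it as $|U\phi|^2$, where $U1=1$ and neither $U$ nor $U^{-1}$ raises the degree.

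Fix $k\le p$. Let $\mathcal G_k$ be the space of polynomials $G(u,\xi)$ of total degree at most $k$, with the Fischer product in $(u,\xi)$. Acting on $u$ alone, $U$ is invertible on $\mathcal G_k$, and
$$|UG|^2=\sum_iw_i\,|G(\cdot+c_i,\cdot)|^2.\tag{7}$$

Define $E:\mathcal S_k\to\mathcal G_k$ and $T,Z:\mathcal G_k\to\mathcal S_k$ by
$$Ef=e^{u\cdot a}f,\qquad TG=\big(e^{-u\cdot a}G\big)\big|_{u=q(\xi)},\qquad Z=TU^{-1}.$$
By (3), the operator $\mathcal M=\sum_iw_i(e^{D_i})^*\Gamma_{\Sigma_i}e^{D_i}$ on $\mathcal S_k$ satisfies $\langle f,\mathcal Mf\rangle=\|f\|_\rho^2$.

**Lemma 1 (Preconditioner).** $C^{-1}\mathcal M^{-1}\preceq ZZ^*\preceq C\mathcal M^{-1}$.

*Proof.* See Appendix A.

### C. The Orthonormal Basis

The columns of $Z$ span $\mathcal S_k$ but are redundant. To obtain a basis, put
$$\widetilde\Pi=\prod_{l=1}^p\Big(I-\frac1l\sum_jq_ja_j\Big),\qquad \widetilde W=\widetilde\Pi E,\qquad A=\widetilde W^*U\widetilde W .$$

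**Lemma 2 (Stable coordinates).** The operator $A$ maps $\mathcal S_{k-1}$ into itself, and $C^{-1}\|f\|_\rho\le|Af|\le C\|f\|_\rho$ for all $f\in\mathcal S_k$.

*Proof.* See Appendix B.

Let $\iota$ be the inclusion of the forms of degree $k$ into $\mathcal S_k$. For $|\alpha|=k$ define
$$H=\iota^*A\mathcal M^{-1}A^*\iota,\qquad B_k=\mathcal M^{-1}A^*\iota H^{-1/2},\qquad\Psi_\alpha=B_k\frac{\xi^\alpha}{\sqrt{\alpha!}}.\tag{8}$$

> **Algorithm 1: Basis functions of a Gaussian mixture**
>
> **Input:** $\{w_i,\mu_i,\Sigma_i\}_{i=1}^r$, the order $p$ and a tolerance $\varepsilon$.
> 1. Whiten by $\Sigma_1$, and compute the features and the vectors $c_i$.
> 2. Compute the small factor $U$.
> 3. For each $k\le p$, apply (8). Replace $\mathcal M^{-1}$ by Richardson iteration preconditioned with $ZZ^*$, and $H^{-1/2}$ by a truncated binomial series.
>
> **Output:** polynomials $\widetilde\Psi_\alpha\in\mathcal S_{|\alpha|}$.

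We count exact arithmetic operations, comparisons and square roots.

**Theorem 1 (Fast construction).** Let $\rho$ have $r$ components and covariance ratio at most $\kappa$, with arbitrary means and weights. Then (8) is a graded orthonormal basis of $\mathcal S_p$ with $\Psi_0=1$. For $0<\varepsilon\le1/4$, Algorithm 1 achieves
$$\Big\|\sum_\alpha\gamma_\alpha(\widetilde\Psi_\alpha-\Psi_\alpha)\Big\|_\rho\le\varepsilon\|\gamma\|_2\qquad\text{for all }\gamma\in\mathbb R^n.$$
With $\lambda=\log(2/\varepsilon)$ and $C=C(p,r,\kappa)$, the costs are as follows.

1. Evaluating all $\widetilde\Psi_\alpha$ at one point, or expanding $\sum_\alpha\gamma_\alpha\widetilde\Psi_\alpha$ in monomials, takes at most $C(d^3+nd\lambda^2)$ operations.
2. Each $\widetilde\Psi_\alpha$ is a linear combination of at most $e^{C\lambda^2}$ products of linear and quadratic forms. This representation is found and evaluated in at most $e^{C\lambda^2}d^3$ operations.
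3. $K_p(v)$ is computed with relative error $\varepsilon$ in at most $e^{C\lambda}d^3$ operations.

*Proof.* See Appendix C.

*Remark.* The computed basis is 2-stable. The exact basis (8) keeps the closed-form mean and variance of [1]. It differs from the Cholesky basis by an orthogonal transformation within each degree, so a given output need not be equally sparse in both.

## IV. Lower Bounds: Why Are Both Assumptions Needed?

### A. Hardness Results

Each of the following families drops one assumption of Theorem 1.

- **Family I:** three components with zero means and equal weights. The covariance ratio is unrestricted.
- **Family II:** identity covariances and equal weights. The means and the number of components are unrestricted.

Parameters and points are rational and written in binary, and $p$ is written in unary. Let $N$ be the length of the description of $(\rho,p)$. An algorithm *evaluates* a basis if it returns $\Psi_\alpha(v)$ with additive error at most 1 on input $(\rho,p,\alpha,v)$. The basis may depend on $(\rho,p)$ in any way. All algorithms are deterministic.

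**Theorem 2 (Variable order).** Fix $\delta\in(0,1)$ and either family.

1. Deciding whether $K_p(v)$ exceeds a given rational number is PSPACE-complete. The same holds for $|\Psi^{\rm Ch}_\alpha(v)|$. Approximating $K_p(v)$ within a factor $2^{N^{1-\delta}}$ is PSPACE-hard.
2. If a polynomial-time algorithm evaluates some $2^{N^{1-\delta}}$-stable basis for every mixture in the family and every $p$, then NP = PSPACE.
3. For Family II, suppose such an algorithm may also use polynomial-size advice obtained by unlimited preprocessing of $(\rho,p)$. Then PSPACE $\subseteq$ NP/poly.

Moments in Family II are averages of products of univariate Gaussian moments, so they are computable in polynomial time. The difficulty lies in the orthogonalization.

The strong exponential time hypothesis (SETH) [19] says that for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Its nondeterministic version (NSETH) [20] says the same about nondeterministic certification of unsatisfiability.

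**Theorem 3 (Fixed order).** Fix $p\ge4$, $\delta>0$ and either family, restricted to inputs of length $O(d^2\log d)$.

1. Under SETH, no algorithm with running time $O(d^{p-1-\delta})$ evaluates the Cholesky basis or approximates $K_p(v)$ within a factor 2.
2. Under NSETH, no such algorithm evaluates any 2-stable basis.

For Family II this holds with $O(d)$ components and integer means bounded by $d^{O(p)}$.

*Proof of Theorems 2 and 3.* See Appendix F.

A functional tensor train writes $f$ as a product of matrices, each depending on a different single variable. Its rank is the largest matrix dimension.

**Theorem 4 (Tensor-train rank).** For each $p\ge3$ there is $c_p>0$ such that, for infinitely many $d$, some mixture in Family II has the following property. Every 2-stable basis of $\mathcal S_p$ contains a function whose tensor-train rank is at least $c_pd^{(p-2)/4}$ in every ordering of the variables. The mixture has $O(d)$ components and means bounded by $d^{O(p)}$.

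*Proof.* See Appendix G.

### B. From Computations to Squares of Linear Forms

A *register program* has $p-1\ge2$ registers with finite value sets. It has finitely many states, including the halting states *accept* and *reject*. In any other state it reads a register determined by that state. Depending on the state and the value read, it overwrites that register and enters a new state. The *size* $d_0$ of the program is the total number of states, register values and transitions.

**Lemma 3 (Encoding).** From a register program and an initial configuration one can explicitly construct linear forms $\ell_k(x)=v_k^Tx$, $0\le k\le R$, with $v_k\in\{0,\pm1\}^{d_0}$ and $R=O(d_0)$, such that:

1. $\ell_0$ is the sum of the last $p$ variables. We write $x^\sigma$ for their product. The forms $\ell_1,\dots,\ell_R$ have at most three terms each and include every variable.
2. If the program accepts, then $\ell_0^p=\sum_{k\ge1}\ell_k^2g_k$ for forms $g_k$ of degree $p-2$ with $|g_k|\le d_0^{O(p)}$.
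3. Otherwise, there is a sum $F$ of distinct square-free monomials of degree $p$, one of them $x^\sigma$, with $\ell_k(\partial)^2F=0$ for all $k\ge1$.

*Proof.* See Appendix D.

### C. The Hard Mixtures

Let $\tau$ be a large power of two.

For Family I, take $\xi=(x,y,z,t)\in\mathbb R^{d_0}\times\mathbb R^R\times\mathbb R^R\times\mathbb R$ and define the linear map
$$\Phi x=\big(x,\ (\ell_k(x))_{k\ge1},\ (\ell_k(x))_{k\ge1},\ \ell_0(x)\big).$$
With $h_1=pR+1$ and $h_2=(p+1)h_1$, give the variables the integer weights
$$\omega(x_j)=-h_2,\quad\omega(y_k)=h_1+k,\quad\omega(z_k)=(p-2)h_2-h_1-k,\quad\omega(t)=0.$$
The three covariances are
$$\Sigma_1=\operatorname{diag}(\tau^{2\omega}),\qquad\Sigma_2=\operatorname{diag}(\tau^{-2\omega}),\qquad\Sigma_3=\tau^2\Phi\Phi^T+\tau^{-2p}I.$$
Set $v=(0,0,0,\tau)$ and $\Lambda=\tau^{p-1}$, and let $\alpha$ index the monomial $t^p$.

For Family II, take $\xi=x$ and the $2R+1$ means $0,\pm\tau v_1,\dots,\pm\tau v_R$. Set $v=\tau v_0$ and $\Lambda=\tau^{p-2}$, and let $\alpha$ index $x^\sigma$.

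**Lemma 4 (Gap).** There is a bound $X=d^{O(p)}$ such that, for $\tau\ge X$, one of the following holds:
$$\text{(large)}\quad\sqrt{K_p(v)}\ge|\Psi^{\rm Ch}_\alpha(v)|\ge\frac{\tau\Lambda}{X},\qquad\qquad\text{(small)}\quad\sqrt{K_p(v)}\le X\Lambda.$$
For Family I, the large case holds if the program accepts, and the small case holds otherwise. For Family II the two cases are exchanged.

*Proof.* See Appendix E.

*Remark.* The point $v$ is far from the origin. However, the value of a polynomial at $v$ can be extrapolated from $p+1$ points of the segment $[0,v]$ inside the unit ball. The conclusions of Theorem 2 about basis functions therefore also hold for evaluation in the unit ball to polynomially many digits.

## V. Conclusion

For Gaussian mixtures with boundedly many components of comparable covariance, a polynomial chaos basis of fixed order can be computed without the moment matrix. Dropping either condition makes the problem PSPACE-complete at variable order, and a change of basis does not remove the hardness.

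Two cases remain open. One is that of two components with unbounded covariance ratio. The other is the true dependence on $p$ when $r$ and $\kappa$ are bounded.

## Appendix A: Proof of Lemma 1

Put $\|f\|_*^2=\sum_iw_i|e^{c_i\cdot a}f|^2$. By (4)–(6), the operator $D_i-c_i\cdot a=\frac12\partial^T(\Sigma_i-\Delta_i)\partial$ has norm at most $C$. It commutes with $c_i\cdot a$. Also $\kappa^{-p}I\preceq\Gamma_{\Sigma_i}\preceq\kappa^pI$. Hence (3) gives
$$C^{-1}\|f\|_*\le\|f\|_\rho\le C\|f\|_*.\tag{9}$$

By (4), the operators $e^{\pm u\cdot a}$ on $\mathcal G_k$ are bounded in terms of $p$ and $r$. From the definitions,
$$TE=I,\qquad(Ef)(u+c,\xi)=(Ee^{c\cdot a}f)(u,\xi).\tag{10}$$
Together with (7), this gives $|UEf|\le C\|f\|_*$.

We next bound $T$. Fix $i$, write $c=c_i$ and $\Delta=\Delta_i$, and expand
$$e^{-u\cdot a}\big[G(u+c,\xi)\big]=\sum_\beta u^\beta G_\beta(\xi).$$
There are at most $C$ terms, and $|G_\beta|\le C|G(\cdot+c,\cdot)|$. Replacing $u$ by $u-c$ shows that $e^{-u\cdot a}G=\sum_\beta(u-c)^\beta e^{-c\cdot a}G_\beta$. Therefore
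$$e^{c\cdot a}TG=\sum_\beta\hat q^{\,\beta}G_\beta,\qquad\hat q_j=e^{c\cdot a}(q_j-c_j)e^{-c\cdot a},$$
where $c_j$ is the $j$-th entry of $c$.

By (6), conjugation by $e^{c\cdot a}$ replaces $\xi$ with $\xi+\mu_i+\Delta\partial$. For a linear feature $b^T\xi$ we have $\Delta b=0$, so $\hat q_j=q_j$. For a quadratic feature with matrix $Q$ we have $Q\mu_i=0$, and the constant term $\operatorname{tr}(Q\Delta)/\sqrt2$ cancels $c_j$ exactly. What remains is
$$\hat q_j=q_j+\sqrt2\,\xi^TQ\Delta\partial+\tfrac1{\sqrt2}\,\partial^T\Delta Q\Delta\partial .$$
Since $\|Q\Delta\|_2\le\|\Delta\|_2$ and $\|\Delta Q\Delta\|_F\le\|\Delta\|_2^2$, (4) and (5) give $\|\hat q_j\|\le C$. Summing over $i$ and using (7), we obtain $\|TG\|_*\le C|UG|$.

By (9), $\mathcal M^{1/2}Z$ has norm at most $C$. It has the right inverse $UE\mathcal M^{-1/2}$, also of norm at most $C$. So the eigenvalues of $\mathcal M^{1/2}ZZ^*\mathcal M^{1/2}$ lie in $[C^{-2},C^2]$. ∎

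## Appendix B: Proof of Lemma 2

Here $O(\eta)$ denotes an error of norm at most $\eta$ times a constant depending only on $p$ and $r$.

For two quadratic features,
$$a_jq_l-q_la_j=\delta_{jl}I+2\xi^TQ_lQ_j\partial=\delta_{jl}I+O(\eta).\tag{11}$$
If either feature is linear, the commutator is exactly $\delta_{jl}I$.

Let $\mathcal H=\bigcap_j\ker a_j$. This space is graded, and its orthogonal complement is the ideal generated by the $q_j$. Let $\Pi$ be the orthogonal projector onto $\mathcal H$. Let $\mathcal G_k^0$ consist of the elements $\sum_\beta u^\beta h_\beta$ of $\mathcal G_k$ with all $h_\beta\in\mathcal H$.

The map $W=\Pi E:\mathcal S_k\to\mathcal G_k^0$ has the adjoint
$$J\Big(\sum_\beta u^\beta h_\beta\Big)=\sum_\beta q^\beta h_\beta .$$
Every form is an element of $\mathcal H$ plus multiples of the $q_j$, so $J$ is onto by induction on the degree. Also $\Pi JG=G(0,\cdot)$.

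Moving $a_j$ to the right by (11) until it annihilates $h_\beta$ gives $a_jJ=J\partial_{u_j}+O(\eta)$. Iterating this and using Taylor's formula,
$$WJG=\sum_\beta\frac{u^\beta}{\beta!}\Pi a^\beta JG=\sum_\beta\frac{u^\beta}{\beta!}(\partial_u^\beta G)(0,\cdot)+O(\eta)|G|=G+O(\eta)|G|.$$
For small $\eta$, both $J$ and $W$ are therefore bijections with singular values $1+O(\eta)$.

In the same way, $(\sum_jq_ja_j)J=J\sum_ju_j\partial_{u_j}+O(\eta)$. The operator $\sum_ju_j\partial_{u_j}$ multiplies $u^\beta$ by $|\beta|\in\{0,\dots,p\}$. Hence $\widetilde\Pi JG=G(0,\cdot)+O(\eta)|G|$. It follows that $\widetilde\Pi=\Pi+O(\eta)$ and $\widetilde W=W+O(\eta)$.

Both $\Pi$ and $\widetilde\Pi$ commute with translations of $u$. So (7) and (10) give the exact identities
$$|UWf|^2=\sum_iw_i|We^{c_i\cdot a}f|^2,\qquad|U(\widetilde W-W)f|^2=\sum_iw_i|(\widetilde W-W)e^{c_i\cdot a}f|^2 .$$
Thus $|UWf|=(1+O(\eta))\|f\|_*$ and $|U(\widetilde W-W)f|=O(\eta)\|f\|_*$, however ill-conditioned $U$ is.

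Since $UWf\in\mathcal G_k^0$, we get $Af=JUWf+O(\eta)\|f\|_*$, and so $|Af|=(1+O(\eta))\|f\|_*$. Fix $\eta$ so that all these relative errors are at most $1/2$, and apply (9).

Finally, $\widetilde W$ and its adjoint preserve homogeneous degree, and $U$ does not raise the degree. So $A\mathcal S_{k-1}\subseteq\mathcal S_{k-1}$. ∎

## Appendix C: Proof of Theorem 1

*Orthonormality.* By Lemma 2, the square operator $A\mathcal M^{-1/2}$ has singular values in $[1/C,C]$. Hence $C^{-2}I\preceq H\preceq C^2I$, and (8) gives $B_k^*\mathcal MB_k=I$. For $f\in\mathcal S_{k-1}$ and a form $g$ of degree $k$,
$$\langle f,\mathcal MB_kg\rangle=\langle Af,\iota H^{-1/2}g\rangle=0 .$$
So the basis is orthonormal and graded. For $k=0$ all the operators equal 1, which gives $\Psi_0=1$.

*Accuracy.* Let $\theta$ be the reciprocal of the constant in Lemma 1, and put
$$\mathcal K=\theta\sum_{j<s}(I-\theta ZZ^*\mathcal M)^jZZ^* .$$
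Then
$$I-\mathcal M^{1/2}\mathcal K\mathcal M^{1/2}=(I-\theta\mathcal M^{1/2}ZZ^*\mathcal M^{1/2})^s\tag{12}$$
has norm at most $e^{-s/C}$. Replacing $\mathcal M^{-1}$ by $\mathcal K$ therefore changes both $H$ and $\mathcal M^{1/2}\mathcal M^{-1}A^*\iota$ by at most $Ce^{-s/C}$.

Choose a constant $\theta'$ so that the spectrum of $\theta'H$ lies in $[1/C,1/2]$. The series
$$H^{-1/2}=\sqrt{\theta'}\sum_{j\ge0}\binom{2j}{j}4^{-j}(I-\theta'H)^j$$
converges geometrically and is $C$-Lipschitz in a $1/C$-neighborhood of $H$. Keeping $s$ terms and using $\mathcal K$ throughout defines $\widetilde B_k$, with
$$\|\mathcal M^{1/2}(\widetilde B_k-B_k)\|\le Ce^{-s/C}.$$
Taking $s=\lceil C\lambda\rceil$ makes this at most $\varepsilon/(p+1)$. Summing over $k$ proves the error bound.

*Cost.* The setup takes $Cd^3$ operations. Call the following operators *elementary*:

- multiplication by a linear or quadratic form, discarding terms above degree $k$;
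- the adjoints of these multiplications;
- linear substitutions;
- extraction of a homogeneous part.

Store an element of $\mathcal G_k$ as a list of at most $C$ polynomials in $\xi$. All exponentials above are finite sums. Hence applying $\mathcal M$, $Z$, $A$ or their adjoints takes at most $C$ elementary steps and linear combinations. Applying $\mathcal K$ takes $C\lambda$ steps, and applying $\widetilde B_k$ or $\widetilde B_k^*$ takes $C\lambda^2$ steps.

On coefficient tensors, one step costs at most $Cd^{p+1}\le Cnd$. Put $e_v=\sum_{j\le k}(v^T\xi)^j/j!$. By (2), the values $\widetilde\Psi_\alpha(v)$ with $|\alpha|=k$ are the coordinates of $\widetilde B_k^*e_v$. This proves part 1.

An elementary operator maps a product of linear and quadratic forms to at most $C$ such products, at cost $Cd^3$. For $\partial^TQ\partial$ this follows from the product rule. Indeed, if $g$ and $h$ are linear or quadratic forms, then $\partial^TQ\partial g$ is a constant and $(\partial g)^TQ(\partial h)$ is a form of degree at most two. Starting from $\xi^\alpha$ proves part 2.

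For part 3, take $k=p$. By (12), $(\mathcal Ke_v)(v)=\langle e_v,\mathcal Ke_v\rangle$ approximates $K_p(v)=\langle e_v,\mathcal M^{-1}e_v\rangle$ with relative error at most $\varepsilon$. ∎

## Appendix D: Proof of Lemma 3

Use one variable for each register value, each state and each transition. Treat the states and transitions as the values of an additional *control* register. A *placement* chooses one value in each of the $p$ registers. We identify it with a square-free monomial. Let $x^\sigma$ be the initial configuration, and number its variables last.

A *rule* $(c;a,b)$ has $a,b$ in one register and $c$ in another. It allows $a$ and $b$ to replace each other when $c$ is present. Suppose that transition $e$ reads $a$ in state $q$, writes $b$ and enters state $q'$. It receives the rules
$$(a;q,e),\qquad(e;a,b),\qquad(b;e,q'),$$
with the middle one omitted if $a=b$.

We claim that a placement containing *accept* is reachable from $x^\sigma$ exactly when the program accepts. The three rules simulate a transition, which proves one direction.

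For the converse, note that in a reachable placement with control $e$, the register read by $e$ holds $a$ or $b$. Associate with this placement the configuration obtained by resetting that register to $a$ and the control to $q$. Associate any other reachable placement with itself. The first two rules preserve the associated configuration. The third joins a configuration to its successor. The program is deterministic, so all three rules preserve the property of eventually accepting. This proves the claim.

Let $\ell_1,\dots,\ell_R$ consist of:

- all variables;
- $x_a-x_b$ and $x_c+x_a-x_b$, for each rule $(c;a,b)$;
- $x_c+x_{\rm accept}$, for each value $c$ of the first data register.

Then $R=O(d_0)$, and
$$\begin{aligned}2x_c(x_a-x_b)&=(x_c+x_a-x_b)^2-x_c^2-(x_a-x_b)^2,\\ 2x_cx_{\rm accept}&=(x_c+x_{\rm accept})^2-x_c^2-x_{\rm accept}^2 .\end{aligned}\tag{13}$$

Suppose that the program accepts. Telescope along a simple path from $x^\sigma$ to an accepting placement. The path has at most $d_0^p$ vertices, so (13) expresses $x^\sigma$ through the $\ell_k^2$ with coefficients of size $d_0^{O(p)}$. Every monomial of $\ell_0^p-p!\,x^\sigma$ is divisible by the square of a variable, and the coefficients sum to at most $p^p$. This proves part 2.

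Otherwise, let $F$ be the sum of the reachable placements. It is linear in the variables of each register, so $\partial_a^2F=(\partial_a-\partial_b)^2F=0$. Closure under a rule gives $\partial_c(\partial_a-\partial_b)F=0$. Also $\partial_{\rm accept}F=0$. Now (13) proves part 3. ∎

## Appendix E: Proof of Lemma 4

In this proof $X$ denotes factors $d^{O(p)}$ that may change from line to line. Note that $p\le d$. On $\mathcal S_p$, the largest absolute coefficient, the Fischer norm and the standard Gaussian norm agree within a factor $X$. This follows from (3), because $\partial^T\partial$ multiplies the sum of absolute coefficients by at most $p^2$.

We use one property of the Cholesky basis. Suppose that $f$ equals $\xi^\alpha$ plus a combination of earlier monomials. Expanding $f$ in the Cholesky basis shows that
$$\text{the coefficient of }\xi^\alpha\text{ in }\Psi_\alpha^{\rm Ch}\text{ is at least }1/\|f\|_\rho.\tag{14}$$

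**Family I.** Consider a monomial of degree at most $p$, with degrees $n_x,n_y,n_z$ in $x,y,z$. Its weight is
$$h_2\big((p-2)n_z-n_x\big)+h_1(n_y-n_z)+j,$$
where $j$ is the sum of its $y$-indices minus the sum of its $z$-indices. We have $|j|<h_1$ and $|h_1(n_y-n_z)+j|<h_2$. So the weight vanishes only if all three terms vanish, and then $n_x+n_y+n_z=pn_z\le p$. The monomials of weight zero are therefore the powers of $t$ and the monomials $y_kz_kx^\beta$ with $|\beta|=p-2$.

Let $\|f\|_\rho=1$. Rescaling the first two components to standard Gaussians shows that a monomial of weight $w$ has coefficient at most $X\tau^{-|w|}$ in absolute value. If $\gamma$ is the coefficient of $t^p$, then
$$|f(v)-\gamma\tau^p|\le X\tau^{p-1}.\tag{15}$$
The third component is the law of $\tau\Phi\zeta+\tau^{-p}\zeta'$, with $(\zeta,\zeta')$ standard Gaussian. The terms of $f(\tau\Phi\zeta+\tau^{-p}\zeta')$ of degree $p$ in $\zeta$ give $|f_p\circ\Phi|\le X\tau^{-p}$.

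Suppose that the program does not accept. Write
$$f_p=\gamma t^p+\sum_ky_kz_k\phi_k(x)+e,\qquad|e|\le X/\tau .$$
Then $f_p\circ\Phi=\gamma\ell_0^p+\sum_k\ell_k^2\phi_k+e\circ\Phi$. Take the Fischer product with the form $F$ of Lemma 3. The sum disappears, and $\langle\ell_0^p,F\rangle=p!\,F(v_0)=p!$. Hence $|\gamma|\le X/\tau$, and (15) gives the small case.

Suppose that the program accepts. Put $f^\circ=t^p-\sum_ky_kz_kg_k(x)$. All its monomials have weight zero, so its norm under the first two components is at most $X$.

Moreover, $f^\circ\circ\Phi=0$. Every remaining term of $f^\circ(\tau\Phi\zeta+\tau^{-p}\zeta')$ thus contains at least one factor $\tau^{-p}$ and at most $p-1$ factors $\tau$. Hence $\|f^\circ\|_\rho\le X$.

By (14) and (15), $\Psi^{\rm Ch}_\alpha(v)\ge\tau^p/X-X\tau^{p-1}$. For $\tau\ge2X^2$ this is the large case.

**Family II.** Let $\|f\|_\rho=1$ and $\phi=e^{\partial^T\partial/2}f$. Then $\phi_p=f_p$ and $\phi_{p-1}=f_{p-1}$. By (3), $|\phi|\le\sqrt r$ and $|\phi(\cdot\pm\tau v_k)|\le\sqrt r$. The part of degree $p-2$ of these translates is
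$$\phi_{p-2}\pm\tau\ell_k(\partial)f_{p-1}+\tfrac12\tau^2\ell_k(\partial)^2f_p .$$
Add and subtract the two versions, and recall that the $\ell_k$ include all variables. This gives
$$|\ell_k(\partial)^2f_p|\le X\tau^{-2}\ \ (k\ge1),\qquad|f_{p-1}|\le X\tau^{-1},\qquad|f|\le X.\tag{16}$$

Let $\gamma$ be the coefficient of $x^\sigma$ in $f$. Every other monomial contributing to $f_p(v_0)$ is divisible by a square, so (16) bounds its coefficient by $X\tau^{-2}$. Thus
$$|f(v)-\tau^pf_p(v_0)|\le X\tau^{p-2},\qquad|f_p(v_0)-\gamma|\le X\tau^{-2}.\tag{17}$$

If the program accepts, then (2) and (16) give
$$p!\,|f_p(v_0)|=\Big|\sum_k\langle g_k,\ell_k(\partial)^2f_p\rangle\Big|\le X\tau^{-2}.$$
With (17), this is the small case.

Otherwise, $e^{\partial^T\partial/2}F=F$ and $F(\cdot\pm\tau v_k)=F\pm\tau\ell_k(\partial)F$. Hence $\|F\|_\rho\le X\tau$. All other monomials of $F$ precede $x^\sigma$. By (14) and (17), $\Psi_\alpha^{\rm Ch}(v)\ge\tau^{p-1}/X-X\tau^{p-2}$. For $\tau\ge2X^2$ this is the large case.

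Enlarging $X$ once more gives the statement of the lemma. ∎

## Appendix F: Proof of Theorems 2 and 3

*Membership in PSPACE.* Wick's formula expresses each entry of $\mathbf M$ as a sum over components and partial pairings of at most $2p$ factors. The entries are therefore computable in polynomial space, and they have a common denominator with polynomially many bits.

Integer determinants are computable in space $O(\log^2 S)$ on inputs of size $S$ [18]. Here $S$ is singly exponential, and input bits can be recomputed on demand.

Let $\mathbf M_j$ and $\mathbf b_j$ be the leading blocks of size $j$. Then $K^{(j)}=\mathbf b_j(v)^T\mathbf M_j^{-1}\mathbf b_j(v)$ is a ratio of determinants. We have $K_p(v)=K^{(n)}$, and the square of the $j$-th Cholesky function at $v$ is $K^{(j)}-K^{(j-1)}$. Integer multiplication and comparison need only logarithmic space, so both decision problems are in PSPACE.

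*Hardness in Theorem 2.* A deterministic Turing machine using $p-1$ tape cells is a register program of size $O(p)$, with the head position stored in the state. Apply Lemma 4 to a polynomial-space machine, with $\tau=2^h$.

Some polynomial $P_0$ in the machine's input length satisfies $N\le P_0h$ and $\log_2(nX)\le P_0$. Choose $h=(20P_0)^{\lceil1/\delta\rceil}$. The construction then takes polynomial time, and each of $n$, $X$ and $\Theta=2^{N^{1-\delta}}$ is at most $\tau^{1/20}$.

The two cases of Lemma 4 become
$$K_p(v)\ge\Psi_\alpha^{\rm Ch}(v)^2\ge\tau^{1.9}\Lambda^2\qquad\text{and}\qquad\Psi_\alpha^{\rm Ch}(v)^2\le K_p(v)\le\tau^{0.1}\Lambda^2 .$$
PSPACE is closed under complement, so this proves part 1 for both families.

Now take any $\Theta$-stable basis. By (1), in the large case some element has absolute value at least $\tau^{0.9}\Lambda$ at $v$. In the small case all of them are at most $\tau^{0.1}\Lambda$. Guessing an index and evaluating that element is an NP algorithm for the large case. This proves part 2.

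In Family II, the initial tape affects only $v$ and the numbering of the variables. The numbering is irrelevant to $K_p$. One mixture therefore serves all inputs of a given length, and its advice string gives part 3.

*Theorem 3.* Split the $\nu$ variables of a bounded-width formula among $p-1$ registers, each holding at most $\lceil\nu/(p-1)\rceil$ bits. The program runs through all assignments as a counter. It tests each clause by reading the registers in turn. It has polynomially many states, so both constructions have
$$d=2^{\nu/(p-1)}\operatorname{poly}(\nu).$$
Label the halting states so that the large case means unsatisfiability.

A value $\tau=d^{O(p)}$ separates the two cases for $K_p$, for $\Psi^{\rm Ch}_\alpha$ and, by (1), for every 2-stable basis. The diagonal entries of $\Sigma_1$ and $\Sigma_2$ in Family I have $O(d\log d)$ bits. All other entries have $O(\log d)$ bits, and the identity covariances of Family II need not be listed. The instance thus has length $O(d^2\log d)$. The forms $\ell_k$ are sparse, so it is built in time $d^2\operatorname{poly}(\nu)\le2^{2\nu/3}\operatorname{poly}(\nu)$.

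One call to the assumed algorithm costs $2^{(1-\delta/(p-1))\nu}\operatorname{poly}(\nu)$. The saving in the exponent does not depend on the clause width. For $K_p$ or the Cholesky basis, this call decides satisfiability and contradicts SETH. For a 2-stable basis, one call at a guessed index certifies unsatisfiability and contradicts NSETH. ∎

## Appendix G: Proof of Theorem 4

Put $s=p-1$, and let $b$ be a large integer. Register $j$ holds a string $a_{jl}\in\{0,1\}^b$ for each $l\ne j$. Define
$$\chi(a)=(-1)^{\sum_{j<l}a_{jl}\cdot a_{lj}}.$$
From its initial state, the program computes $\chi(a)$, remembering one string and one parity bit at a time. It accepts if $\chi(a)=-1$. Otherwise it sets all registers to zero and rejects. Its size is $d=O(p^22^{bs})$.

Start it on the zero data and form the mixture of Family II. The large case of Lemma 4 holds. By (1), any 2-stable basis has an element $f$ with $|f(v)|\ge\tau^{p-1}/X$ and $\|f\|_\rho\le\sqrt2$. For large $\tau$, (17) shows that its coefficient $\gamma$ at $x^\sigma$ satisfies $|\gamma|\ge1/(X\tau)$.

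By (13) and (16), the coefficients of $f$ at two placements joined by a rule differ by at most $X\tau^{-2}$. At an accepting placement the coefficient is at most $X\tau^{-2}$ in absolute value.

Let $\gamma(a)$ be the coefficient at the placement with the initial state and data $a$. This placement is connected to $x^\sigma$ if $\chi(a)=1$, and to an accepting placement otherwise. Simple paths have length at most $d^p$, so
$$|2\gamma(a)/\gamma-1-\chi(a)|\le X/\tau.\tag{18}$$
Let $N_1=2^{bs(s-1)}$ be the number of data values. Choose $\tau=d^{O(p)}$ so that the right side of (18) is at most $1/(2N_1)$.

Fix any ordering of the variables, and move a cut through it. Stop when exactly $\lfloor s/2\rfloor$ data registers have at least half of their variables on the left, and call this set of registers $I$. Every other data register has more than half of its variables on the right.

View $\chi$ as a matrix whose rows are the contents of the registers in $I$ and whose columns are the remaining contents. Up to permutations and signs of rows and columns, it is the Kronecker product of an all-ones matrix with a Hadamard matrix of order $N_0=2^{b\lfloor s^2/4\rfloor}$. Its spectral norm is therefore $\sqrt{N_1/N_0}$.

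Keep the rows that use only left variables and the columns that use only right variables. At least $2^{-s}N_1$ entries remain. By (18), the corresponding matrix with entries $2\gamma(a)/\gamma-1$ has squared Frobenius norm at least $2^{-s-2}N_1$ and spectral norm at most $2\sqrt{N_1/N_0}$. Its rank is thus at least $2^{-s-4}N_0$.

The matrix with entries $\gamma(a)$ then has rank at least $2^{-s-4}N_0-1$. It is a submatrix of the coefficient matrix of $f$ across the cut, whose rank is at most the tensor-train rank. Finally, $\lfloor s^2/4\rfloor\ge s(s-1)/4$ gives $N_0\ge(2^{bs})^{(p-2)/4}$. This proves the theorem for all large $b$. ∎
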